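# PAC-Learning PROLOG clauses with or without locality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A predicate defined by a constant number $k$ of non-recursive Prolog clauses is known to be PAC-learnable under any distribution if the clauses are *local*. This means that each group of body literals linked by free variables, called a *locale*, has constant size.

We lift the bound on the size of the locales and prove the following:

- Predicates defined by $k$ clauses remain learnable in polynomial time when their locales are arbitrarily large. Each large locale must either contain a bounded number of head variables or be written over a fixed *tame* set of relations. Tame means that the set has few subpowers and can count modulo at most one prime.
- Under cryptographic assumptions, tameness is exactly what is needed. Over any other fixed finite set of relations, two clauses are already hard to learn.

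We also determine when classification errors can be tolerated. Our main tool is a structure theorem: over relations with few subpowers, a clause of any length is equivalent to a system of polynomial congruences of constant degree.

**Keywords:** Inductive Logic Programming, PAC-learning, locality, polymorphisms.

## 1 Introduction

Inductive Logic Programming asks for the definition of a predicate, given examples of it and some background knowledge. Free variables give such definitions their expressive power, and they also make them hard to learn.

The standard remedy is locality. If locales have constant size, the learner can list them all and treat each one as a Boolean attribute. This excludes simple definitions, such as a long chain of relationships or a checksum. For locales of unbounded size the list is no longer polynomial, and a different method is needed.

### 1.1 Previous and new results

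The closest results are these.

1. Cohen [8] introduced local clauses. Gennaro [12, Theorem 4] proved that $k$ non-recursive clauses of constant locality are PAC-learnable under any distribution.
2. A *single* non-local clause is learnable over suitably structured background knowledge [9, 16]. For a fixed set of relations, Idziak et al. [17] proved this whenever the set has few subpowers.
3. Chen and Valeriote [7] proved that a single clause is cryptographically hard to learn over every other fixed finite set of relations.

Result (1) allows several clauses but only small locales. Result (2) allows large locales but only one clause. The difficulty in combining them is that a positive example does not say which clause covers it. We prove the following.

a. The class in (1) can be enlarged to allow locales of unbounded size, which may be mixed with small ones (Theorem 7). The running time does not depend on the length of the target clauses. This result is unconditional.

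b. The boundary for $k\ge2$ clauses differs from the boundary for one clause given by (2) and (3). The only new obstacle is the ability to count modulo two different primes (Theorem 8).

c. Among tame sets of relations, those that tolerate classification noise are the ones that cannot count at all (Theorem 9).

The negative halves of (b) and (c) rest on assumptions that we state where they are used. As in (1), the output belongs to a larger class than the target. Ours is a non-recursive local program with auxiliary predicates.

Two special cases of (a) follow from standard facts: relations with a near-unanimity polymorphism [4], and linear equations over a prime field. The general case needs the structure theorem (Theorem 6).

### 1.2 Outline of the paper

Section 2 gives the definitions and Section 3 an example. Section 4 proves the structure theorem. Section 5 contains the learning algorithm and its limits, Section 6 treats imperfect data, and Section 7 lists open problems.

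## 2 Preliminaries

Clauses are function-free and may contain constants and equalities. The target predicate is defined by $k$ clauses with head $q(X_1,\dots,X_n)$. A variable is *free* if it does not occur in the head. Join two body literals when they share a free variable. The connected components are the *locales*. Once the head variables are bound, a body is true exactly when each of its locales is true.

We write $[E]$ for the 0/1 value of a condition $E$, and $x_S$ for the restriction of a tuple $x$ to the coordinates in $S$.

### 2.1 The learning problem

We use Valiant's model [21]. The learner receives the background knowledge $\mathcal B$ and independent examples $x=(x_1,\dots,x_n)$ from an unknown distribution, each labeled with the truth value of $q(x)$. With probability at least $1-\delta$, it must output an efficiently evaluable hypothesis with error at most $\epsilon$.

As in [12], $\mathcal B$ has $l$ predicates of arity at most $a$. The numbers $k$ and $a$, and the numbers $i$ and $r$ below, are constants.

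### 2.2 Restricting the hypothesis space

**Small locales:** A locale is *small* if it has at most $i$ literals and no constants. As in [12], we assume that a small locale can be evaluated on an example in polynomial time. The clauses learned in [12] have only small locales.

**Narrow locales:** A locale is *narrow* if it contains at most $r$ head variables. Its size and its predicates are unrestricted. We allow narrow locales when the learner has a list of the $b$ constants that can occur in examples, as it does with ground background knowledge. Otherwise we put $b=0$ and exclude them.

**Kernel locales:** A *kernel* is a fixed set $\Gamma$ of relations on a finite set $C$ of constants. A $\Gamma$-*locale* or $\Gamma$-*clause* uses only relations of $\Gamma$, equality on $C$, and constants from $C$. It may contain any number of literals, free variables and head variables. The rest of $\mathcal B$ is unrestricted.

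**Polymorphisms:** In this paper a *polymorphism* is an operation $f:C^s\to C$ that satisfies $f(c,\dots,c)=c$ and, applied coordinatewise, preserves every relation of $\Gamma$. A nonempty relation is definable by a $\Gamma$-clause if and only if all polymorphisms preserve it [11].

A *parallelogram operation* of order $t\ge2$ has $t+3$ arguments and satisfies

$$P(x,x,y;\,z,y,\dots,y)=y,\tag{P1}$$
$$P(y,x,x;\,y,\dots,y,z,y,\dots,y)=y.\tag{P2}$$

In (P2), $z$ may stand in any of the places $2,\dots,t$ after the semicolon. Having a parallelogram polymorphism is equivalent to having few subpowers, and to having an edge polymorphism [5, 18].

The next notion is a version of the "ability to count" of Feder and Vardi [10].

**Definition 1** *The kernel $\Gamma$ counts modulo a prime $p$ if there are constants $c_u\in C$ for $u\in\mathbb F_p$, a map $\varphi:C\to\mathbb F_p$ with $\varphi(c_u)=u$, and a ternary relation $G$ defined by a $\Gamma$-clause, such that*

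- *$(c_u,c_v,c_{u+v})\in G$ for all $u,v$, and*
- *$\varphi(x)+\varphi(y)=\varphi(z)$ for all $(x,y,z)\in G$.*

**Definition 2** *A kernel is tame if it has a parallelogram polymorphism and counts modulo at most one prime. A clause is admissible if each of its locales is small, narrow, or a $\Gamma$-locale.*

If $\Gamma$ counts modulo $p$, then for every polymorphism $f$ the function
$$\bar f(u_1,\dots,u_s)=\varphi(f(c_{u_1},\dots,c_{u_s}))$$
is additive, because $f$ preserves $G$. This helps in checking tameness.

**Example 1** Suppose $\Gamma$ has a majority polymorphism $f$, as do all binary Boolean relations. Then $P(x,y,z;w_1,w_2,w_3)=f(w_1,w_2,w_3)$ is a parallelogram operation. The function $\bar f$ would vanish on the unit vectors and equal 1 on their sum. So $\Gamma$ counts modulo no prime, and it is tame.

**Example 2** Let $C$ be a finite group of order $m$, possibly non-abelian. Let $\Gamma$ consist of cosets of subgroups of powers of $C$. We can take $P=xy^{-1}z$. For the polymorphism
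$$f(x_0,\dots,x_m)=(x_1x_0^{-1})\cdots(x_mx_0^{-1})\,x_0,$$
the last $m$ coefficients of $\bar f$ equal 1, while $\bar f(0,1,\dots,1)=0$. So $\Gamma$ can count only modulo divisors of $m$. It is tame whenever $m$ is a prime power.

## 3 A case study: recognizing valid messages

Suppose a gateway accepts messages in any of $k$ unknown formats. Each format requires a chain of relationships between sender and receiver, and some parity checks on the bits. A typical clause is

$$\begin{array}{rll}
valid(S,T,X_1,\dots,X_n)\leftarrow & reports(S,Y_1)\wedge partner(Y_1,Y_2)\wedge\dots\wedge reports(T,Y_m)\ \wedge & (*)\\
& xor(X_1,X_4,Z_1)\wedge xor(Z_1,X_7,Z_2)\wedge\dots\wedge xor(Z_s,X_n,0) & (**)
\end{array}$$

The locale $(*)$ is narrow, whatever the database. The locale $(**)$ is written over a tame kernel. So the clause is admissible for all $m$ and $s$.

Such predicates cannot even be approximated in the class of [12]. On Boolean inputs, a definition by polynomially many local clauses is a depth-three circuit of polynomial size. Such a circuit cannot compute parity with error $1/4$ under the uniform distribution [13]. Thus our target class is strictly larger, and the output class has to grow too.

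## 4 From clauses to polynomials: the algebraic approach

In this section $\Gamma$ has a parallelogram polymorphism $P$ of order $t$, and $\gamma=|C|$. Let $R_0\subseteq C^n$ be a nonempty relation defined by a $\Gamma$-clause, and let $\xi_0\in C^n\setminus R_0$. We seek a polynomial of constant degree in the indicators $[x_j=c]$ that vanishes on $R_0$ but not at $\xi_0$.

Section 4.1 follows the analysis of critical relations by Kearnes and Szendrei [18]. Sections 4.2–4.4 adapt the minimal sets of Hobby and McKenzie [15] and their triangular representation; see also [1]. We prove everything we need from these sources.

### 4.1 Reducing to a critical instance

Regard $C$ as an algebra whose operations are the polymorphisms. An *instance* consists of quotients $A_j$ of subalgebras of $C$, a nonempty subalgebra $R\subseteq\prod_jA_j$, and a tuple $\xi\in\prod_jA_j$ outside $R$.

Start from $(R_0,\xi_0)$. Repeat the following moves for as long as one of them produces an instance, with $\xi$ still outside $R$:

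- delete a coordinate;
- replace $A_j$ by the projection of $R$ on coordinate $j$, if this is smaller and contains $\xi_j$;
- replace $A_j$ by a proper quotient, and $R,\xi$ by their images;
- replace $R$ by a strictly larger subalgebra.

The first three moves decrease $\sum_j|A_j|$. The last preserves this sum and increases $|R|$. So the process stops.

Let $S$ be the set of surviving coordinates. For each $j\in S$ we obtain a homomorphism $\psi_j$ from a subalgebra $B_j\subseteq C$ onto $A_j$. Together these maps are defined on $R_0\cup\{\xi_0\}$, send $R_0$ into $R$, and send $\xi_0$ to $\xi$. In particular, no tuple of $R_0$ agrees with $\xi_0$ on $S$.

If $|S|\le t+2$, this is all we need. **Until Theorem 6 we assume $|S|\ge t+3$**, and we renumber so that $S=\{1,\dots,n\}$.

An *$R$-operation* is a polymorphism acting on $\prod_jA_j$, with some arguments possibly fixed to elements of $R$. These operations act coordinatewise, preserve $R$, and are closed under composition. Since no move applies, we have:

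**(F1)** For every $j$, some $\xi^j\in R$ differs from $\xi$ exactly in coordinate $j$.

**(F2)** $R$ projects onto every $A_j$. Indeed, by (F1) the projection contains $\xi_j$.

**(F3)** For every $y\notin R$, some unary $R$-operation sends $y$ to $\xi$. Indeed, the subalgebra generated by $R\cup\{y\}$ contains $\xi$.

**(F4)** No two elements of $R$ differ in exactly one coordinate.

To prove (F4), it suffices by symmetry to consider coordinate 1. We first show that

$$(\alpha,v),\ (\beta,v),\ (\alpha,v')\in R\quad\Longrightarrow\quad(\beta,v')\in R.\tag{1}$$

Suppose not. By (F3), a unary $R$-operation sends $(\beta,v')$ to $\xi=(\xi_1,\xi')$. It sends $(\alpha,v')$, $(\alpha,v)$ and $(\beta,v)$ to elements of $R$ of the form
$$x=(\alpha',\xi'),\qquad y=(\alpha',w),\qquad z=(\xi_1,w).$$
Then $P(x,y,z;\xi^1,\dots,\xi^t)=\xi$, by (P1) in coordinate 1 and by (P2) elsewhere. This contradicts $\xi\notin R$.

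Now put $\alpha\sim\beta$ if $(\alpha,v),(\beta,v)\in R$ for some $v$. This relation is reflexive, symmetric and preserved by the operations. By (1) it is transitive, so it is a congruence of $A_1$. Also by (1), passing to the quotient keeps $\xi$ outside $R$. Since the third move does not apply, $\sim$ is equality. This proves (F4).

### 4.2 Shrinking the domains

Call a map $e$ *idempotent* if $e\circ e=e$. Every self-map of a finite set has an idempotent power.

Among the idempotent unary $R$-operations that fix $\xi$, choose one, $e$, whose image $U=\prod_jU_j$ is smallest. Let $H=e(R)=R\cap U$. By (F2), $H$ projects onto each $U_j$. Replace each $\xi^j$ by $e(\xi^j)\in H$. Property (F1) survives, because $e$ fixes $\xi$ and $\xi\notin H$.

A *$U$-operation* is the restriction to $U$ of $e\circ f$, where $f$ is an $R$-operation. These operations act coordinatewise, preserve $H$, and are closed under composition. They include the projections and the constants from $H$. A unary one is called a *$U$-map*. It is *regular* if it permutes $U$, and *singular* otherwise. The inverse of a regular map is one of its powers, so it is again a $U$-map.

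Suppose that the $j$-th component of a $U$-map $u$ takes different values at $\xi_j$ and $\xi^j_j$. Then $u(\xi)$ differs from $u(\xi^j)\in R$ in exactly one coordinate, so $u(\xi)\notin R$ by (F4). By (F3), $v(u(\xi))=\xi$ for some $R$-operation $v$.

The map $e\circ v\circ u\circ e$ fixes $\xi$ and has image inside $U$. By the choice of $e$, its idempotent power has image exactly $U$. Hence $u$ is injective on $U$. We have proved:

**Lemma 3** *If a $U$-map $u$ is regular, every component $u_j$ is a permutation. If it is singular, then $u_j(\xi_j)=u_j(\xi^j_j)$ for every $j$. In particular, any one component decides whether $u$ is regular.*

### 4.3 Building a subtraction

Let $Q$ be the $U$-operation $e\circ P$. It satisfies (P1) and (P2).

**Active positions:** Call an argument position of $Q$ *active* if the map $x\mapsto Q(\xi_j,\dots,x,\dots,\xi_j)$, with $x$ in that position, permutes $U_j$. This does not depend on $j$. Indeed, the maps for $j$ and $j'$ are components of a single $U$-map, whose parameters all equal $\xi^{j''}$ for a third index $j''$.

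Now fill the other positions with arbitrary values from $\{\xi_j,\xi^j_j\}$. The resulting map of $U_j$ is a component of a $U$-map with parameters $\xi^j$ and $\xi^{j'}$. In any third coordinate these parameters agree with $\xi$. So Lemma 3 gives the following rule: *on arguments from $\{\xi_j,\xi^j_j\}$, switching one argument changes the value of $Q$ exactly when its position is active.*

Some position is active, since otherwise $Q(\xi^1,\dots,\xi^{t+3})$ would equal $\xi$. The last $t$ positions are inactive, by (P1) and (P2) with $x=y$. Write $\beta=\xi_1$ and $\beta'=\xi^1_1$. In coordinate 1,
$$Q(\beta',\beta',\beta;\beta,\dots,\beta)=Q(\beta,\dots,\beta)=Q(\beta,\beta',\beta';\beta,\dots,\beta).$$
By the rule, positions 1 and 2 are both active or both inactive, and likewise positions 2 and 3. Hence the first three positions are all active.

**The subtraction:** Put $o=\xi^n\in H$, so that $o_1=\beta$. Let $\mu(x,y)=Q(x,y,o;o,\dots,o)$. Then $\mu(x,x)=o$. Coordinate 1 shows that $\pi=\mu(\cdot,o)$ and $\mu(o,\cdot)$ are regular. Define $x\ominus y=\pi^{-1}(\mu(x,y))$. Then
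$$x\ominus x=o,\qquad x\ominus o=x,\qquad y\mapsto o\ominus y\ \text{ is regular}.$$

**Fixed points:** Let $g$ be singular with $g(o)=o$. Its first component sends both $\beta$ and $\beta'$ to $\beta$. So the first component of $x\mapsto x\ominus g(x)$ fixes both $\beta$ and $\beta'$, and this map is regular. It sends every fixed point of $g$ to $o$. Therefore $o$ is the only fixed point of $g$.

For $c\in H$ let $\sigma_c(y)=c\ominus y$. This map exchanges $o$ and $c$. If it were singular, its square would be a singular map fixing both, which forces $c=o$. But $\sigma_o$ is regular. So every $\sigma_c$ is regular, and regular maps act transitively on $H$.

Conjugating by $\sigma_c$ shows that a singular map with a fixed point $c\in H$ has no other fixed point. In particular, an idempotent singular map $g$ is constant, since it fixes $g(o)\in H$ and every other point of its image.

**Right translations:** Let $c\in H$ and $\rho(x)=x\ominus c$. For each $x\in U_1$, the map $y\mapsto x\ominus y$ permutes $U_1$, because $x$ lifts to $H$. Thus $x\ominus c_1=\beta$ only for $x=c_1$. The first component of $\rho\circ\sigma_c$ therefore sends $\beta$ to $\beta$ and sends $\beta'$ elsewhere. So $\rho$ is regular.

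**Changing a parameter:** Let $f$ be a binary $U$-operation and $c,c'\in H$. Suppose that $f(\cdot,c)$ is regular and $f(\cdot,c')$ is singular.

After iterating $f$ in its first argument $|U|!$ times, we may assume that every $f(\cdot,y)$ is idempotent. Then $f(\cdot,c)$ is the identity, and $f(\cdot,c')$ is a constant in $H$. After conjugating all the maps $f(\cdot,y)$ by one regular map, we may assume that this constant is $c'$. Now $g(y)=f(c,y)$ fixes both $c$ and $c'$, so $g$ is regular.

On the other hand, $c''=\sigma_c(\xi^1)$ differs from $c=\sigma_c(\xi^n)$ but agrees with it in coordinate 2. By Lemma 3, $f(\cdot,c'')$ is regular, and hence it is the identity. So $g(c'')=c=g(c)$, a contradiction.

Several parameters can be changed one at a time. In summary:

**Lemma 4** *For $c\in H$, the maps $x\mapsto c\ominus x$ and $x\mapsto x\ominus c$ are regular. Idempotent singular maps are constant. If all but one of the arguments of a $U$-operation are fixed to elements of $H$, the regularity of the resulting map does not depend on those elements.*

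### 4.4 Introducing coordinates

Define the $U$-operation $xy=x\ominus\sigma_o^{-1}(y)$. It has $o$ as a two-sided identity. On each $U_j$, left and right multiplications are permutations. The product need not be associative.

Fix a coordinate $j$, and write $o$ also for $o_j$. For $x,y\in U_j$, put $x\equiv_\nu y$ if every composition of $\nu$ singular maps identifies $x$ and $y$. Thus $\equiv_0$ is equality, the relations increase with $\nu$, and

$$x\equiv_{\nu+1}y\iff s(x)\equiv_\nu s(y)\ \text{ for every singular } s.\tag{2}$$

A singular map composed with any $U$-map is singular. Since elements of $U_j$ lift to $H$, every $U$-operation preserves $\equiv_\nu$. Applying inverses of translations shows that both $\ominus$ and the product are cancellative modulo $\equiv_\nu$.

A sufficiently long composition $s_1s_2\cdots$ of singular maps has two prefixes that are equal as maps. The segment between them can then be replaced by its idempotent power, which is constant. So $\equiv_\nu$ is the total relation for large $\nu$. By (2), the chain stops growing at its first repetition. Since $|U_j|\le\gamma$, the relation $\equiv_\gamma$ is already total.

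Let $Z_\nu$ be the class of $o$ under $\equiv_\nu$. For $x,y\in H$ consider the $U$-maps
$$z\mapsto((xz)y)\ominus((xy)z),\qquad z\mapsto(x(yz))\ominus((xy)z).$$
They fix $o$. They are constant when $x=y=o$, so by Lemma 4 they are always singular. By (2) and cancellation,

$$(xz)y\equiv_\nu(xy)z\equiv_\nu x(yz)\qquad(x,y\in U_j,\ z\in Z_{\nu+1}).\tag{3}$$

Work modulo $\equiv_\nu$. By (3), the image $K_\nu$ of $Z_{\nu+1}$ is an abelian group, and
$$(xz)(yz')=(xy)(zz')\qquad(z,z'\in K_\nu).$$
By cancellation, the classes of $\equiv_{\nu+1}$ are the cosets $xK_\nu$.

Choose a representative of each coset, with $o$ representing $K_\nu$. Every element is uniquely a representative times an element of $K_\nu$. With $K_\nu$ written additively, the product becomes
$$(\bar x,z)(\bar y,z')=(\bar x\bar y,\ z+z'+\tau(\bar x,\bar y)),\qquad \tau(\bar x,o)=\tau(o,\bar y)=0.$$

In coordinate 1, the group $K_0=Z_1$ contains $\beta'\ne o$, by Lemma 3. Let $p$ be a prime dividing its order. The $U$-map $x\mapsto x^p$, bracketed from the left, is not injective in coordinate 1. So it is singular, and by (2) it sends $Z_{\nu+1}$ into $Z_\nu$ *in every coordinate*. Hence all the groups $K_\nu$, in all coordinates, are vector spaces over the same field $\mathbb F_p$.

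Let $V_\nu$ be the product over all $j$ of the groups $K_{\gamma-\nu}$. Each scalar component of a correction term $\tau$ is a function on a single $U_j\times U_j$. It is therefore a polynomial of degree at most $2(p-1)\log_p\gamma\le2\gamma$. We obtain:

**Lemma 5** *The set $U$ can be identified with a product $V_1\times\dots\times V_\gamma$ of vector spaces over $\mathbb F_p$, with $o=0$, so that each scalar coordinate depends on only one $U_j$. The product takes the form*
$$(xy)_\nu=x_\nu+y_\nu+\tau_\nu(x_{<\nu},y_{<\nu}),$$
*where $\tau_\nu$ has degree at most $2\gamma$ and vanishes when either argument is 0. The set $H$ contains 0 and is closed under this product.*

### 4.5 Bounding the degree

Let $H_\nu$ be the projection of $H$ on $V_1\times\dots\times V_\nu$. The set $W_\nu=\{w\in V_\nu:(0,w)\in H_\nu\}$ is closed under addition, so it is a subspace.

We have $(x,w)(0,w')=(x,w+w')$. Left multiplication by an element of $H_\nu$ is injective on the whole space and permutes $H_\nu$. Hence each fibre of $H_\nu\to H_{\nu-1}$ is a single coset of $W_\nu$.

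Let $\pi_\nu$ be a linear projection of $V_\nu$ with kernel $W_\nu$. There is then a function $g_\nu$ on $H_{\nu-1}$ such that

$$H_\nu=\{(x,w):x\in H_{\nu-1},\ \pi_\nu w=g_\nu(x)\}.\tag{4}$$

Write $\partial g(x,y)=g(xy)-g(x)-g(y)$. Closure under the product gives $\partial g_\nu=\pi_\nu\tau_\nu$. We say that a vector-valued function on a subset has degree at most $D$ if it is the restriction of a polynomial map of that degree.

**Claim.** *There are numbers $E_\nu(D)\ge1$, depending only on $\nu$, $D$ and $\gamma$, such that every function $g$ on $H_\nu$ with $\deg\partial g\le D$ has degree at most $E_\nu(D)$.*

We use induction on $\nu$. The set $H_0$ is a point, so take $E_0(D)=1$.

For the step, the induction hypothesis shows that $g_\nu$ has degree at most $E=E_{\nu-1}(2\gamma)$. So does the section $s(x)=(x,g_\nu(x))\in H_\nu$. Moreover,
$$s(x)s(y)=s(xy)\,(0,\kappa),\qquad \kappa=(1-\pi_\nu)\tau_\nu(x,y)\in W_\nu.$$

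Let $g^0(w)=g(0,w)$ for $w\in W_\nu$. Each difference $w\mapsto g^0(w+w')-g^0(w)$ has degree at most $D$. So all differences of order $D+2$ vanish, and $\deg g^0\le D+1$. To see the last implication, write $g^0$ in a basis of $W_\nu$ with all exponents below $p$. Differencing according to the exponents of a top-degree monomial leaves a nonzero constant.

Evaluating $g(s(x)s(y))$ in two ways gives
$$\partial(g\circ s)(x,y)=\partial g(s(x),s(y))-g^0(\kappa)-\partial g(s(xy),(0,\kappa)).$$
The right side has degree at most $D'=2\gamma(D+1)E$. By induction, $g\circ s$ has degree at most $E_{\nu-1}(D')$.

Finally, let $(x,w)\in H_\nu$ and $w^*=(1-\pi_\nu)w$. Then $(x,w)=s(x)(0,w^*)$, so
$$g(x,w)=g(s(x))+g^0(w^*)+\partial g(s(x),(0,w^*)).$$
The claim follows with $E_\nu(D)=\max\{E_{\nu-1}(D'),D'\}$.

Thus every $g_\nu$ extends to a polynomial map whose degree is bounded in terms of $\gamma$ alone. Since $\xi\in U\setminus H$, there is a first $\nu$ for which the projection of $\xi$ lies outside $H_\nu$. By (4), some component of $\pi_\nu x_\nu-g_\nu(x_{<\nu})$ vanishes on $H$ but not at $\xi$.

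Pull this polynomial back along the maps $e_j\circ\psi_j$, extended arbitrarily outside $B_j$. Each scalar variable becomes a function of a single $x_j\in C$, and so a linear combination of the indicators $[x_j=c]$. The degree does not increase. The resulting polynomial vanishes on $R_0$ and not at $\xi_0$.

### 4.6 Identifying the prime

It remains to show that $\Gamma$ counts modulo $p$. Let $Z=Z_1$ in coordinate 1. Let $f$ be an $s$-ary polymorphism and $F=e\circ f$. Since $F(o,\dots,o)=o$ and $F$ preserves $\equiv_1$, it maps $Z^s$ into $Z$.

Consider the $U$-operation
$$\Delta(x,y)=F(x_1y_1,\dots,x_sy_s)\ominus\big(F(x_1,\dots,x_s)\,F(y_1,\dots,y_s)\big).$$
It is constant when all $y_h=o$. By Lemma 4, it is singular in each $x_h$ for all values in $H$ of the other arguments. So in coordinate 1 we may replace each $x_h\in Z$ by $o$ without changing $\Delta$. This gives $\Delta=o$. Hence $F:Z^s\to Z$ is a group homomorphism.

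Choose $z\ne o$ in $Z$, a linear map $\lambda:Z\to\mathbb F_p$ with $\lambda(z)=1$, and constants $c_u\in B_1$ with $\psi_1(c_u)=z^u$. Let $G$ be the subalgebra of $C^3$ generated by the triples $(c_u,c_v,c_{u+v})$. It is defined by a $\Gamma$-clause [11].

By the previous paragraph, $e_1\circ\psi_1$ sends each triple of $G$ to a triple $(x,y,xy)$ in $Z^3$. Let $\varphi=\lambda\circ e_1\circ\psi_1$ wherever this is defined, and $\varphi=0$ elsewhere. Then Definition 1 holds. This completes the proof of the structure theorem.

**Theorem 6** *Let $\Gamma$ have a parallelogram polymorphism of order $t$. There is a constant $d\ge t+2$, computable from $|C|$ and $t$, with the following property. For every relation $R_0\subseteq C^n$ defined by a $\Gamma$-clause and every $\xi_0\in C^n\setminus R_0$, at least one of these holds:*

1. *There is a set of at most $t+2$ coordinates on which no tuple of $R_0$ agrees with $\xi_0$.*
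2. *For some prime $p$ modulo which $\Gamma$ counts, a polynomial over $\mathbb F_p$ of degree at most $d$ in the indicators $[x_j=c]$ vanishes on $R_0$ but not at $\xi_0$.*

An empty $R_0$ falls under the first case.

## 5 PAC-learnability results

In Sections 5.1–5.3 the kernel is tame. Let $p$ be the prime modulo which it counts, or $p=2$ if there is none. Again $n$ denotes the arity of $q$.

### 5.1 Reducing the problem to a linear one

We use two kinds of Boolean *features* of an example $x$:

- the truth values of all small locales, as in [8, 12];
- the tests $[x_S\ne c]$, where $|S|\le r$ and $c$ is a tuple of listed constants.

Their number $N$ is polynomial in $n$, $l$ and $b$. A narrow locale with head variables $S$ is the conjunction of the tests $[x_S\neq c]$ over the tuples $c$ that falsify it.

Suppose that the body of an admissible clause is false on $x$. Then one of its locales is false, and we obtain a *witness* of one of two kinds:

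- a feature that is false on $x$ and true whenever the body is true;
- a polynomial over $\mathbb F_p$ of degree at most $d$ in the indicators $[x_j=c]$, $c\in C$, that is nonzero on $x$ and zero whenever the body is true.

A small or narrow locale gives the first kind. A $\Gamma$-locale gives the second, as follows. If one of its head variables has a value $x_j\notin C$, use $1-\sum_{c\in C}[x_j=c]$. Otherwise apply Theorem 6. In case 1 of that theorem, use the product of the indicators of the excluded partial tuple.

### 5.2 Predicates defined by k admissible clauses

The algorithm combines two classical ideas. One is to learn $k$-term DNF by $k$-CNF [20]. The other is to take the linear span of the positive examples [14].

For each set $J$ of at most $k$ features, let $\Phi_J(x)$ be the vector of values of all monomials of degree at most $d(k-|J|)$ in the indicators. The constant monomial is included. Say that $J$ *fails* on $x$ if all its features are false on $x$. The empty set always fails.

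**The algorithm:** Keep a subspace $L_J$ over $\mathbb F_p$ for each $J$, initially $\{0\}$.

- Predict that $x$ is positive exactly when $\Phi_J(x)\in L_J$ for every $J$ that fails on $x$.
- After a mistake on a positive example $x$, enlarge $L_J$ by the vector $\Phi_J(x)$ for every such $J$.

**No negative example is accepted:** Let $x$ be negative, and choose a witness for each of the $k$ clauses. Let $J$ be the set of chosen features and $F$ the product of the chosen polynomials. Then $J$ fails on $x$, and $\deg F\le d(k-|J|)$. Also $F(x)\ne0$, because all the factors lie in one field. This is where we use the restriction to one prime.

Let $y$ be a positive example on which $J$ fails. It cannot satisfy a clause whose witness is a feature. So it satisfies a clause whose witness is a polynomial, and $F(y)=0$. The coefficients of $F$ thus define a linear form that vanishes on $L_J$ but not on $\Phi_J(x)$. Hence $x$ is rejected.

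**There are few mistakes:** Each mistake increases $\sum_J\dim L_J$. With $M=(n|C|+1)^d$, the number of mistakes is at most
$$\sum_{s=0}^k\binom Ns M^{k-s}\le T:=(N+M)^k.$$
Predictions and updates take polynomial time by Gaussian elimination.

Following [2], stop when a hypothesis has survived $\lceil\epsilon^{-1}\ln((T+1)/\delta)\rceil$ consecutive examples. At most $T+1$ hypotheses are tried. The probability of stopping with one whose error exceeds $\epsilon$ is therefore at most $\delta$.

**The output is a logic program:** The hypothesis is
$$\bigwedge_J\Big(\bigvee_{z\in J}z(x)\ \vee\ [\Phi_J(x)\in L_J]\Big).$$
Each membership test has a Boolean circuit of polynomial size in the indicators. Moving negations to the inputs gives a monotone circuit over small locales and tests $X_j=c$, $X_j\neq c$. These tests are built-in literals, or tables of facts when the constants are listed.

Give each gate, and each small locale, an auxiliary predicate with arguments $X_1,\dots,X_n$. The clauses for the gates have no free variables. The resulting program is non-recursive and local. It is evaluated on an example in polynomial time by computing each gate once. We have reached our main result.

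**Theorem 7** *Fix $k,a,i,r$ and a tame kernel $\Gamma$. Predicates defined by $k$ non-recursive admissible clauses are PAC-learnable under any distribution by non-recursive local programs with auxiliary predicates. The time is polynomial in $n,l,b,1/\epsilon,\log(1/\delta)$ and the cost of evaluating a small locale. It does not depend on the size of the target's locales. The hypothesis never accepts a negative example.*

The target class of [12, Theorem 4] is the case in which every locale is small. For those targets one can also keep the output form of [12], by running that algorithm first and testing its answer. The case in which every locale is a $\Gamma$-locale extends [17], for tame kernels, from one clause to any constant number.

### 5.3 Dealing with recursion

We used only one property of a narrow locale: its truth value depends on at most $r$ arguments. In the least model of a program, $q(x)$ holds exactly when the body of one of its clauses is true in that model.

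Theorem 7 therefore remains valid if narrow locales call $q$ recursively, or call auxiliary predicates with unknown recursive definitions. No queries are needed. The price, as for all narrow locales, is that the sample size depends polynomially on $b$.

### 5.4 Limits on PAC-learning logic programs

Let $\Gamma$ now be any finite kernel. There are two ways in which it can fail to be tame. The lower bounds below apply even if the learner may take time polynomial in the size of the target.

**No parallelogram polymorphism:** Chen and Valeriote [7] prove that one $\Gamma$-clause is then not polynomially predictable, even with membership queries, unless Boolean formulas are predictable with such queries. The latter is ruled out by standard cryptographic assumptions, such as the hardness of inverting RSA [3].

**Two primes:** Suppose $\Gamma$ counts modulo $p$. Given an equation $\sum_js_jy_j=0$ over $\mathbb F_p$, form a list $j_1,\dots,j_m$ in which each $j$ occurs $s_j$ times. Consider

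$$G(c_0,Y_{j_1},T_1)\wedge G(T_1,Y_{j_2},T_2)\wedge\dots\wedge G(T_{m-1},Y_{j_m},c_0),\tag{5}$$

with each $G$ replaced by its constant-size definition. On inputs $Y_j=c_{y_j}$, this body is true exactly when the equation holds. For one direction, bind the $T$'s to the constants for the partial sums. For the other, apply $\varphi$.

For distinct primes $p,p'$, let $\mathrm{MIX}(p,p')$ be the class of functions on $\{0,1\}^n$ of the form
$$[\langle s,x\rangle\bmod p\in I]\ \oplus\ [\langle s',x\rangle\bmod p'\in I'],$$
where $s,s'$ are integer vectors and $I,I'$ are sets of residues.

The class $\mathrm{MIX}(2,3)$ contains $(\langle s,x\rangle\bmod2+\langle s,x\rangle\bmod3)\bmod2$. This is a candidate weak pseudorandom function of Boneh et al. [6], and their conjecture implies that the class is not polynomially predictable. For other pairs of primes we make the analogous assumption.

Suppose $\Gamma$ counts modulo both $p$ and $p'$. Call the two brackets above $A(x)$ and $A'(x)$. By Fermat's theorem, $A$ is a polynomial of degree at most $p-1$ over $\mathbb F_p$. So $A=0$ and $A=1$ are homogeneous linear equations in the monomials of degree at most $p-1$, including the constant monomial. The same holds for $A'$ over $\mathbb F_{p'}$.

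Replace each example by the two lists of monomial values, encoded by the appropriate constants. This takes polynomial time and does not depend on the target. By (5),
$$(A=1\wedge A'=0)\ \vee\ (A=0\wedge A'=1)$$
is then defined by two $\Gamma$-clauses of polynomial size. So a learner for two clauses predicts $\mathrm{MIX}(p,p')$. Together with Theorem 7, this gives:

**Theorem 8** *Assume that Boolean formulas are not polynomially predictable with membership queries, and that no class $\mathrm{MIX}(p,p')$ is polynomially predictable from random examples. Let $\Gamma$ be a finite kernel and $k\ge2$. Then predicates defined by $k$ $\Gamma$-clauses are PAC-learnable in polynomial time if and only if $\Gamma$ is tame.*

## 6 The problem of imperfect data

### 6.1 Classification errors

Suppose each label is flipped independently with probability $\eta<1/2$. Let $\Gamma$ have a parallelogram polymorphism.

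**No counting:** If $\Gamma$ counts modulo no prime, case 1 of Theorem 6 always applies. Every $\Gamma$-locale is then a conjunction of tests $[x_j\in C]$ and $[x_S\ne c]$, with $|S|\le t+2$ and $c\in C^S$. Add these tests to the features. The target becomes a monotone $k$-term DNF, and hence a monotone $k$-CNF, over polynomially many features. Kearns's algorithm for conjunctions [19] learns it in time that is also polynomial in $1/(1-2\eta)$.

**Counting modulo $p$:** Fix a rational $\eta\in(0,1/2)$. By (5), one clause defines the concept $y=\langle s,x\rangle$ over $\mathbb F_p$. Draw $x$ uniformly. Let $y$ be the correct value with probability $w$, and a uniformly random wrong value otherwise, where
$$\frac{w\eta}{(1-w)(1-\eta)}=\frac1{p-1}.$$

Given the noisy label 0, the pair $(x,y)$ is uniform. Given the noisy label 1, it is a random linear equation that is correct with odds $((1-\eta)/\eta)^2/(p-1)$. These examples can therefore be simulated from noisy linear equations of a constant noise rate.

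Take $\epsilon=\frac18\min\{w,(1-w)/(p-1)\}$. A hypothesis with this error is correct on all pairs $(x,y)$ for at least $7/8$ of the vectors $x$, and so it reveals $\langle s,x\rangle$ for those vectors. Compare its answers at a random $x$ and at $x$ plus the $j$-th unit vector. The difference is $s_j$ with probability at least $3/4$, so majority votes recover $s$.

**Theorem 9** *Let $\Gamma$ have a parallelogram polymorphism. If it counts modulo no prime, then $k$ admissible clauses are PAC-learnable under any distribution with random classification noise of any rate $\eta<1/2$. If it counts modulo $p$, then learning even one $\Gamma$-clause at a fixed rational noise rate $\eta>0$ is at least as hard as learning parity modulo $p$ with constant noise.*

### 6.2 Errors in the background knowledge

Suppose the constants are listed. Every small locale is narrow for $r=ai$, so we may drop the features of the first kind. The algorithm and its output then never consult a background fact.

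**Corollary 10** *If the constants are listed and the labels are correct, Theorem 7 holds even when arbitrarily many facts in the learner's copy of $\mathcal B$ are wrong or missing.*

In effect, the learner recovers what it needs from the examples. This relies on the sample size being allowed to grow with $b$.

## 7 Final Remarks

A constant number of clauses can be learned without a bound on locality. Over a fixed kernel, and under the stated assumptions, the picture is as follows.

| Kernel | One clause | $k\ge2$ clauses | Classification noise |
|---|---|---|---|
| Few subpowers, no prime | yes | yes | yes |
| Few subpowers, one prime | yes | yes | no |
| Few subpowers, two or more primes | yes | no | no |
| Without few subpowers | no | no | no |

The one-clause column and the last row are due to [7, 17]. Every "yes" is unconditional.

**Open Problem 1** Our bound on $d$ grows very quickly with $|C|$. What is the best degree in Theorem 6?

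**Open Problem 2** Can the hardness of two clauses over two primes be based on a more standard assumption than the unpredictability of $\mathrm{MIX}(p,p')$?

**Open Problem 3** Do membership queries make $k$ clauses learnable over every kernel with few subpowers?
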